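\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Online VNF Scaling for a Single Service Chain:\\ A Counting Proof of the $e/(e-1)$ Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A datacenter that hosts virtualized network functions (VNFs) pays both for keeping instances and for launching them. Wang, Wu, Le, Liu, Li and Lau gave a randomized online algorithm that scales a single service chain with competitive ratio $e/(e-1)$. We give a short, self-contained proof of their theorem. The setting is theirs, with the usual conventions made explicit: the system starts empty, the traffic never exceeds the rate of a pre-planned placement, and neither the traffic nor the tie-breaking depends on the algorithm's random deadlines. Two counting arguments bound the offline and the online cost by the same nonincreasing sequence, which is read off from sliding-window maxima of the demand. Comparing coefficients finishes the proof. No offline optimum is constructed, no reduction to ski-rental problems is made, and no outside result is used. The proof applies to the published deadline distribution, including its rounding of non-integer cost ratios.
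\end{abstract}

\section{Introduction}

Network function virtualization lets an operator match the number of firewalls, load balancers and other middleboxes to the current traffic. When traffic falls, a spare instance can be kept, at an operational cost, or removed, at the risk of a later deployment cost. Wang {\em et al.}~\cite{wang} study this trade-off on servers of limited capacity. Their algorithm for a single service chain reuses the most recently idled instance first, and removes an idle instance after a random deadline. Their main result \cite[Theorem~6]{wang} is that the algorithm is feasible and $e/(e-1)$-competitive.

The proof in \cite{wang} rules out migration, passes to an aggregate problem without servers, and appeals to randomized ski rental \cite{karlin}. The last step contains most of the work. Ski rental concerns one instance and one idle period. To apply it to general demand, one splits the offline optimum into idle periods, solves each, and matches them with the idle periods of the online algorithm, as Lu {\em et al.}~\cite{lu} do for a closely related algorithm. This leads to the question considered here:

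{\em Can the online cost be compared directly with the cost of an arbitrary feasible solution, without any of these reductions?}

It can. We assume, as in \cite{wang}, that the traffic fits a pre-planned placement. We also make explicit that the system starts empty and that traffic and tie-breaking are oblivious to the deadlines. For each VNF type, the proof uses one sequence $d_0\ge d_1\ge\cdots$, determined by the demand alone, and has three steps.

{\em First}, an instance that is present during a window of time was either present at its start or launched inside it. Summing over all windows bounds the cost of every feasible solution from below by a partial sum of the $d_k$.

{\em Next}, the algorithm has at most $d_k$ opportunities to pay for an instance $k$ slots after it last ran. This bounds its expected cost from above by a weighted sum of the $d_k$.

{\em Finally}, a geometric sum and one scalar estimate compare the two bounds. The estimate is needed only because the deadlines in \cite{wang} are rounded.

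The algorithm and the ratio are not new; our contribution is the proof. The other results of \cite{wang}, on running times and on multiple chains, are not treated here.

\section{Related Work}

\subsection{Ski Rental and Dynamic Provisioning}

The ratio $e/(e-1)$ for ski rental is due to Karlin {\em et al.}~\cite{karlin}. The exponentially weighted deadline and its equalizing property, which we verify in (\ref{eq:equalize}), go back to that work.

The closest complete analysis that we know is by Lu {\em et al.}~\cite{lu}, who obtain $e/(e-1)$ for a pool of identical servers. They cut the workload into critical segments of four types and construct an optimum segment by segment. They then show that last-in-first-out dispatching gives each server the same idle periods online and offline, and apply ski rental to each period. Their stack also holds the servers that are switched off. In \cite{wang}, removed instances leave the stack, so the idle periods depend on the random deadlines.

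A second route slices the demand into unit levels. Tu {\em et al.}~\cite{tu} use it for deterministic provisioning with look-ahead. Albers and Quedenfeld \cite{aq} combine it with structural properties of optimal schedules to obtain the ratio $de/(e-1)$ for $d$ server types, none of which is inefficient in their sense. Both papers treat more general costs than we do. We retain the last-in-first-out idea and the standard exchange of start-up and shut-down charges from this literature, but we never decompose an offline solution.

\subsection{Working Sets}

Our bookkeeping comes from paging. If a demand of $n$ is viewed as a reference to pages $1,\dots,n$, then the maximum demand in a window is a working-set size. Denning and Schwartz \cite{ds} related differences of mean working-set sizes to miss rates, and (\ref{eq:telescope}) below is that relation in our setting. Our lower bound corresponds to the cost of the optimal policy VMIN of Prieve and Fabry \cite{pf}. We prove both facts directly.

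\section{Problem Model}

\subsection{System Model}

We use the single-chain model of \cite{wang}, and write $[X]=\{1,\dots,X\}$ and $[a]^+=\max\{a,0\}$. There are $U$ servers, each with capacity $C_r$ of resource $r\in[R]$. The chain consists of VNF types $i\in[L]$. An instance of type $i$ uses $c_{ir}\ge0$ of resource $r$ and can process traffic at rate $b_i$. It costs $\phi_i>0$ per time slot and $\varphi_i\ge0$ to launch.

In slot $t\in[T]$ the input rate $\alpha(t)$ is revealed. It creates a demand of $n_i(t)=\lceil\bar\lambda_i\alpha(t)/b_i\rceil$ instances of type $i$, where $\bar\lambda_i$ is the factor by which the preceding VNFs scale the traffic. The sequence of rates is arbitrary, but does not depend on the algorithm's random choices.

As in \cite{wang}, the rates lie in $[0,\alpha^{max}]$, and the online algorithm is handed a placement $\mathbf{x}^{max}$ that serves $\alpha^{max}$. We use only the defining property of this input:
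\begin{equation}\label{eq:plan}
\sum_i c_{ir}x^{max}_{ui}\le C_r,\quad \sum_u x^{max}_{ui}\ge n_i(t),\quad\forall u,r,i,t.
\end{equation}

\subsection{Problem Formulation}

Let $x_{ui}(t)\in\{0,1,\dots\}$ be the number of type-$i$ instances on server $u$ in slot $t$, with $x_{ui}(0)=0$. The provisioning problem is
\begin{equation}\label{eq:problem}
\min\ \sum_{i,u,t}\Big(\phi_ix_{ui}(t)+\varphi_i[x_{ui}(t)-x_{ui}(t-1)]^+\Big)
\end{equation}
subject to
\begin{align}
\sum_u x_{ui}(t)&\ge n_i(t), &&\forall i\in[L],\ t\in[T],\label{eq:demand}\\
\sum_i c_{ir}x_{ui}(t)&\le C_r, &&\forall u\in[U],\ r\in[R],\ t\in[T].\label{eq:capacity}
\end{align}

\section{Online Algorithm for a Single Service Chain}

The objective is a sum over types, and we compare costs type by type. Fix $i$ and drop it from the notation. Let $\cost(\mathbf{x})$ be the type-$i$ part of (\ref{eq:problem}) divided by $\phi_i$, and put
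\[
\rho=\frac{\varphi_i}{\phi_i},\quad \Delta=\lfloor\rho\rfloor,\quad \theta=\rho-\Delta,\quad \kappa=\frac{e}{e-1}.
\]

\subsection{Insights from the Offline Problem}

Set $n(t)=0$ for integers $t\notin[T]$. Let $M_{-1}(t)=0$, and for $k\ge0$ define
\begin{align*}
M_k(t)&=\max\{n(t),\dots,n(t+k)\},\\
d_k&=\sum_{t\in\mathbb{Z}}\,[\,n(t)-M_{k-1}(t+1)\,]^+ .
\end{align*}
Thus $d_k$ totals the demand that is present in a slot and does not return in the next $k$ slots. Clearly $d_0=\sum_tn(t)$ and $d_0\ge d_1\ge\cdots\ge0$. The summand in $d_k$ equals $M_k(t)-M_{k-1}(t+1)$, so telescoping gives
\begin{equation}\label{eq:telescope}
d_0+\dots+d_k=\sum_{t\in\mathbb{Z}}M_k(t).
\end{equation}

\begin{theorem}\label{thm:lower}
Every feasible solution $\mathbf{x}$ of (\ref{eq:problem}) satisfies
\[
\cost(\mathbf{x})\ \ge\ B:=d_0+\dots+d_\Delta+\theta\,d_{\Delta+1}.
\]
\end{theorem}

See Appendix~\ref{app:lower} for the proof. The solution $\mathbf{x}$ may migrate instances freely.

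\subsection{Online Algorithm}

Alg.~\ref{alg} restates \cite[Alg.~2]{wang}. The multiset $S$ initially contains $x^{max}_{u}$ copies of each server ID $u$. Any running instances may be chosen to become idle. Among instances that become idle in the same slot, the waking order is arbitrary, but is fixed before their deadlines are drawn.

\begin{algorithm}[t]
\caption{Slot $t$ for one VNF type \cite{wang}}\label{alg}
\small
\eIf{$n(t)\ge n(t-1)$}{
Wake idle instances, most recently idled first, until $n(t)$ are running or none is idle\;
\While{fewer than $n(t)$ are running}{
Take an ID out of $S$ and launch an instance there\;}
}{
Make $n(t-1)-n(t)$ running instances idle\;
Give each a fresh independent deadline $K$\;
}
Remove every idle instance that has completed its $K$ idle slots, and return its server ID to $S$\;
$x_u(t):=$ number of running and idle instances on server $u$\;
\end{algorithm}

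The second counting argument does not depend on the choice of deadline distribution.

\begin{theorem}\label{thm:upper}
Assume (\ref{eq:plan}), and let $K$ have any distribution on a finite set of nonnegative integers. The output $\mathbf{x}$ of Alg.~\ref{alg}, run for all types, is always feasible, and for each type
\[
\E\,\cost(\mathbf{x})\le d_0+\sum_{k\ge1}w_kd_k,
\]
where $w_k=\Pr[K\ge k]+\rho\Pr[K=k-1]$.
\end{theorem}

See Appendix~\ref{app:upper} for the proof.

\subsection{Competitive Ratio}

For $\Delta\ge1$, put $q=1-1/\Delta$ and $\gamma=1/(1-q^\Delta)$. The distribution used in \cite{wang} is
\begin{equation}\label{eq:dist}
\Pr[K=j]=p_j:=\frac{\gamma\,q^{\Delta-j}}{\Delta},\qquad j\in[\Delta],
\end{equation}
with $0^0=1$. For $\Delta=0$ this is undefined, and we take $K=0$.

\begin{theorem}[Theorem 6 of \cite{wang}]\label{thm:main}
For every fixed traffic sequence satisfying (\ref{eq:plan}), Alg.~\ref{alg} with the deadlines (\ref{eq:dist}), started from the empty system, produces a feasible solution of (\ref{eq:problem}). Its expected cost is at most $e/(e-1)$ times the offline optimum.
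\end{theorem}

See Appendix~\ref{app:main} for the proof. The three remarks below are not needed for it.

{\em 1) The role of rounding.} The deadlines (\ref{eq:dist}) are not $\kappa$-competitive on each idle period separately. For $\rho=1$, a gap of two slots costs the algorithm $2$ and the optimum $1$. The cost of running instances, our term $d_0$, must absorb the excess, and this is what the estimate (\ref{eq:gamma}) ensures. That estimate is itself a special case of the theorem. For $\rho=\Delta$, $T>\Delta$ and demand $1,0,0,\dots$, the ratio is $(2+\gamma\Delta)/(1+\Delta)$, and (\ref{eq:gamma}) says exactly that this is at most $\kappa$. The ratio tends to $\kappa$ as $\Delta\to\infty$, so the constant is sharp for this algorithm.

{\em 2) A deadline that needs no estimate.} Suppose we may choose the distribution. Let $K=\lfloor Y\rfloor$, where $Y$ has the classical density $f(y)=e^{y/\rho}/(\rho(e-1))$ on $[0,\rho]$, for $\rho>0$. Then $\Pr[Y>y]+\rho f(y)$ equals $\kappa$ on $[0,\rho]$ and $0$ beyond, and $w_k$ is at most its integral over $[k-1,k]$. Theorem~\ref{thm:upper} therefore gives $\E\,\cost\le\kappa B$ term by term.

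{\em 3) Removal one slot earlier.} Alg.~\ref{alg} pays for up to $K$ idle slots, following the pseudocode of \cite{wang}. The bound also holds if the deadline is read as $K-1$. Let $\bar d\le d_0$ be the mean of $d_1,\dots,d_\Delta$. Since $p_j$ is nondecreasing and $d_j$ is nonincreasing, $\sum_jp_jd_j\le\bar d$. Theorem~\ref{thm:upper}, (\ref{eq:equalize}) and (\ref{eq:gamma}) then give
\[
\E\,\cost\le d_0+(\gamma\Delta+1)\bar d\le d_0+(\kappa\Delta+\kappa-1)\bar d\le\kappa B.
\]

\section{Concluding Remarks}

For a single service chain whose traffic fits a pre-planned placement, the $e/(e-1)$ guarantee of \cite{wang} follows from two counts against the sequence $d_k$. Counting instances in windows handles every offline solution. Counting positions in the waking order handles the algorithm. Neither count refers to the shape of an optimal schedule, and the deadline distribution enters only through the weights $w_k$.

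\appendices

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Extend $\mathbf{x}$ by zero outside $[T]$. Let $X(t)=\sum_ux_u(t)$ and $A(t)=\sum_u[x_u(t)-x_u(t-1)]^+$. Since $n(s)\le X(s)\le X(s-1)+A(s)$ for all $s$,
\[
M_k(t)\le X(t)+A(t+1)+\dots+A(t+k).
\]
Summing over $t\in\mathbb{Z}$ and using (\ref{eq:telescope}) gives
\[
d_0+\dots+d_k\le\sum_tX(t)+k\sum_tA(t).
\]
Average the cases $k=\Delta$ and $k=\Delta+1$ with weights $1-\theta$ and $\theta$. The left side becomes $B$, and the right side becomes $\cost(\mathbf{x})$.\qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

{\em Feasibility.} A launch happens only when fewer than $n(t)$ instances exist, so by (\ref{eq:plan}) the multiset $S$ is then nonempty. Hence (\ref{eq:demand}) holds. Every instance holds an ID taken from $S$, so $x_{ui}(t)\le x^{max}_{ui}$ for all types, which gives (\ref{eq:capacity}).

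{\em Cost.} Continue with zero demand after slot $T$ until all instances are gone, so that there are as many removals as launches. Running instances cost $d_0$. The remaining cost is covered by a charge of $1$ whenever an instance is kept idle for a slot, and of $\rho$ whenever one is removed.

At the end of each slot, list the instances: first those that will keep running in the next slot, then all others in waking order. The $n(t)$ instances that ran in slot $t$ head that slot's list. In slot $s$, a listed instance runs exactly when its position is at most $n(s)$. If it does not run, then nothing is launched or overtakes it, so its position does not increase. Draw independent copies $K_{t,\ell}$ of $K$ in advance, and use $K_{t,\ell}$ as the deadline if the instance in position $\ell$ after slot $t$ becomes idle in slot $t+1$.

Fix $k\ge1$. Consider a charge made in slot $t+k$ to an instance that last ran in slot $t$, and let $\ell$ be its position after slot $t$. It entered each of the slots $t+1,\dots,t+k$ in a position at most $\ell$, and ran in none of them. Therefore
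\[
M_{k-1}(t+1)<\ell\le n(t).
\]
Exactly $d_k$ pairs $(t,\ell)$ satisfy this condition, and they are determined by the demand alone. Each pair receives at most one charge for this $k$. The charge is $1$ only if $K_{t,\ell}\ge k$ (the instance is kept), or $\rho$ only if $K_{t,\ell}=k-1$ (it is removed). Its expectation is thus at most $w_k$. Sum over the pairs and over $k$.\qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Feasibility is part of Theorem~\ref{thm:upper}. We show that $\E\,\cost\le\kappa B$ for each type. Applying Theorem~\ref{thm:lower} to an optimal solution, multiplying by $\phi_i$ and summing over $i$ then proves the theorem.

If $\Delta=0$, Theorem~\ref{thm:upper} gives $\E\,\cost\le d_0+\rho d_1=B$. Let $\Delta\ge1$. Summing a geometric series,
\begin{equation}\label{eq:equalize}
\Pr[K>j]=\gamma(1-q^{\Delta-j})=\gamma-\Delta p_j,\quad j\in[\Delta].
\end{equation}
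So $w_1=1$, $w_{j+1}=\gamma+\theta p_j$ for $j\in[\Delta]$, and all later weights vanish. Since $\sum_jp_jd_{j+1}\le d_1$,
\[
\E\,\cost\le d_0+(1+\theta)d_1+\gamma\,(d_2+\dots+d_{\Delta+1}).
\]
We check below that
\begin{equation}\label{eq:gamma}
\gamma\le\kappa-\frac{2-\kappa}{\Delta}.
\end{equation}
As $d_2+\dots+d_{\Delta+1}\ge\Delta d_{\Delta+1}$, the last term of the cost bound is at most $\kappa(d_2+\dots+d_{\Delta+1})-(2-\kappa)d_{\Delta+1}$. Using $d_0\ge d_1\ge d_{\Delta+1}$ and $2\kappa-2>1>\theta$, we get
\begin{align*}
\kappa B-\E\,\cost&\ge(\kappa-1)(d_0+d_1)-\theta d_1\\
&\qquad-(2\kappa-2-\kappa\theta)\,d_{\Delta+1}\\
&\ge(2\kappa-2-\theta)(d_1-d_{\Delta+1})\ \ge\ 0.
\end{align*}

It remains to check (\ref{eq:gamma}). For $\Delta=1$ it reads $1\le2\kappa-2$. For $\Delta\ge2$, put $z=1/\Delta$ and $\eta=e-2<3/4$. The right side of (\ref{eq:gamma}) is $(e-\eta z)/(e-1)$, so the claim is $q^\Delta\le(1-\eta z)/(e-\eta z)$. Now
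\begin{align*}
\ln q^\Delta&=-1-\sum_{m\ge1}\frac{z^m}{m+1},\\
\ln\frac{1-\eta z}{e-\eta z}&=-1-\sum_{m\ge1}\frac{\eta^m(1-e^{-m})}{m}\,z^m .
\end{align*}
It suffices that $\eta^m(1-e^{-m})\le m/(m+1)$ for all $m\ge1$. The left side is less than $\frac34\cdot\frac23=\frac12$ for $m=1$, and less than $\frac9{16}<\frac23$ for $m\ge2$.\qed

\end{document}
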